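\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The price of sequential kernel detection]{The exact price of sequential kernel detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A kernel detector signals when a fixed weighted sum of past observations exceeds a threshold. We determine how much delay the best such detector loses against the best of all stopping rules with the same mean time $\gamma$ to a false alarm, for a known drift pattern $m_0$ in dependent Gaussian noise. For a gradual change the loss converges to $\sigma^2(\Lambda-1-\log\Lambda)/m_0(\rho)^2$ observations. Here $\rho$ is the optimal normed delay, $\sigma^2$ is the long-run variance, and $\Lambda^{-1/2}$ is the cosine of the angle between $m_0$ and $m_0'$ on $[0,\rho]$. The time-reversed pattern is an optimal kernel. The proof includes an expansion of Pollak's minimax delay with remainder $o(1)$. For a jump we find the sharp term of order $\sqrt{\log\gamma}$ in the delay of the best kernel, and attain it by a flat window with a slowly decaying tail. For exponential growth the EWMA chart is exactly optimal at every false alarm level.
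\end{abstract}

\maketitle

\section*{Introduction}

Many monitoring problems come with a good idea of what a change will look like. A tool wears at a roughly constant rate, a concentration follows a known kinetic curve, and an epidemic grows exponentially at first. A common monitoring device is a weighted average of past observations, compared with a control limit. Moving averages, EWMA charts and sequential kernel smoothers are all of this type. One would like to know which weights to use, and what is lost by using a single weighted average at all.

We study both questions in the model of Steland (2005),
$$
Y_i=m_0([i-\nu]/h)+\epsilon_i .
$$
The pattern $m_0$ is known, the change-point $\nu$ is unknown, the errors are stationary, and $h\to\infty$. We require the mean time to a false alarm to be at least $\gamma=e^{\kappa h}$, which makes the delay proportional to $h$.

For a jump in independent data the theory of optimal rules is very precise. Lorden (1971) found the leading term of the minimax delay, Moustakides (1986) proved exact optimality of the CUSUM rule, and Pollak (1985) gave a Shiryaev--Roberts rule within $o(1)$ of the minimax conditional delay. See also Tartakovsky, Pollak and Polunchenko (2012) and, for finite $\gamma$, Tajer (2026). For a mean which keeps changing, the optimality results known to us concern the leading term. They are due to Yakir, Krieger and Pollak (1999), Liang, Tartakovsky and Veeravalli (2023), and Brucks, Banerjee and Mishra (2023). Dependent data were treated to first order by Lai (1998).

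Charts based on general weighted sums were analyzed by Lai (1974) and Brodsky and Darkhovsky (1993). For a jump, a suitable moving average is optimal to first order (Lai, 1995) and the EWMA chart is not (Srivastava and Wu, 1993). Apley and Chin (2007) posed the problem of minimizing the delay over all linear filters at a given in-control run length, and treated it numerically. Steland (2005) proved a strong law for the normed delay of kernel rules under mixing, and proposed the time-reversed pattern as the optimal kernel. His comparison keeps the threshold and the integral of the kernel fixed. The competing kernels then have different false alarm rates, and rules of other types do not enter.

In this paper all rules compete at the same false alarm level. Let $D_h^*$ be the minimax delay over all stopping rules, and $D_h^K$ the minimax delay over kernel rules. The weights may have either sign, need not be smooth, and may depend on $h$. Our main result, Theorem~\ref{ThGradual}, states that for a gradual change
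$$
D_h^K-D_h^*\ \to\ \frac{\sigma^2}{m_0(\rho)^2}\,(\Lambda-1-\log\Lambda),
\qquad
\Lambda=\frac{\int_0^\rho m_0^2\ \int_0^\rho (m_0')^2}{\bigl(\int_0^\rho m_0m_0'\bigr)^2}.
$$
Here $\sigma^2$ is the long-run variance and $\rho=\lim D_h^*/h$. Both delays tend to infinity, but their difference has a finite positive limit. For a linear drift which has grown to size $\sigma$ when it is detected, the limit is $0.046$ observations. The optimum is attained by Steland's kernel, applied to the residuals.

We also settle the two extreme cases suggested by this formula. A jump corresponds to $\Lambda=\infty$. If its height is $\delta$, then
$$
D_h^K=\frac{2\sigma^2}{\delta^2}\Bigl(\log\gamma+(c_*+o(1))\sqrt{2\log\gamma}\Bigr),
\qquad
c_*=\int_{\R}\bigl(\sqrt{\Phi}-\Phi\bigr)\approx0.704,
$$
where $\Phi$ is the standard normal distribution function (Theorem~\ref{ThJump}). For independent errors $D_h^*=2\sigma^2\delta^{-2}\log\gamma+O(1)$, so the second term is the price of using a kernel. Exponential growth corresponds to $\Lambda=1$. In that case the EWMA chart is exactly optimal in the generalized Bayes sense, without any asymptotics (Theorem~\ref{ThEWMA}).

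Several of our tools are classical. Averaging over the change-point goes back to Shiryaev (1963), see also Pollak and Tartakovsky (2009). Computing a false alarm probability by dividing by a sum of likelihood ratios is the method of Yakir and Pollak (1998). We use nonlinear renewal arguments as in Woodroofe (1982) and the conditioning argument of Pickands (1969). The main new step is the lower bound over all kernels. For every competitive kernel, the logarithm of the Shiryaev--Roberts statistic at the alarm contains an independent quadratic function of a normal variable. The price is the gap in Jensen's inequality caused by this term.

Our errors are Gaussian with a known covariance structure. This class contains all causal invertible Gaussian ARMA processes, but it is narrower than the mixing class of Steland (2005). We make no claim for non-Gaussian errors.

Section~\ref{SecDefs} fixes the model and the rules. Section~\ref{SecMinimax} gives the expansion of $D_h^*$. The three optimality theorems for kernels are proved in Section~\ref{SecKernels}, and Section~\ref{SecExamples} evaluates the price for some patterns.

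\section{Kernel rules and assumptions}
\label{SecDefs}

Let $\{\epsilon_i:i\in\Z\}$ be a centered stationary Gaussian process such that the variables $\eta_i=\sum_{j\ge0}a_j\epsilon_{i-j}$ are independent and standard normal. We assume that $a(z)=\sum a_jz^j$ is analytic and has no zeros in a disc about $0$ of radius greater than one, and that $a(1)>0$. Then $\sigma=1/a(1)$ is the long-run standard deviation. Put $d=\sigma\sum ja_j$.

The pattern $m_0$ is bounded and nondecreasing, vanishes on $(-\infty,0]$, and is not identically zero. Under $P_\nu$ we observe $Y_i=m_0([i-\nu]/h)+\epsilon_i$, and under $P_\infty$ we observe $Y_i=\epsilon_i$. The observations with $i\le0$ form an in-control history which is available to every rule. The residuals
$$
X_i=\sum_{j\ge0}a_jY_{i-j}=\mu_{i-\nu}+\eta_i,
\qquad
\mu_t=\sum_{j\ge0}a_jm_0([t-j]/h),
$$
generate the same filtration $\calF_t$ as the $Y_i$. A \emph{rule} is a stopping time $\tau\ge1$. Its delay in the sense of Pollak is
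$$
D(\tau)=\sup_{\nu\ge0}E_\nu(\tau-\nu\mid\tau>\nu),
$$
where only those $\nu$ with $P_\infty(\tau>\nu)>0$ are considered.

For a sequence $w=(w_j)_{j\ge0}$ let $|w|$ be its Euclidean norm and write $\ip wX_t=\sum_{j\ge0}w_jX_{t-j}$. Fix any $p\ge2$ and put $H=\lceil h^p\rceil$.

\begin{definition}
A \emph{kernel rule} is a rule $\tau=\inf\{t\ge1:\ip wX_t>c\}$, where $c\in\R$ and $w\neq0$ satisfies $\sum_{j\ge H}|w_j|\le h^{-5}|w|$.
\end{definition}

The coefficients of $1/a(z)$ decay geometrically. Hence, for large $h$, the definition covers every weighted sum of the last $H/2$ original observations. For large $p$ it also covers the smoothers $\sum_jK(j/h)Y_{t-j}$ with a Lipschitz kernel satisfying $K(s)=O(s^{-1-\varepsilon})$. Our results do not depend on $p$.

Fix $\kappa>0$ and let $\gamma=e^{\kappa h}$. We denote by $D_h^*$ the infimum of $D(\tau)$ over all rules with $E_\infty\tau\ge\gamma$, and by $D_h^K$ the infimum over the kernel rules among them. Put $f=m_0/\sigma$ and define $\rho$ and $\iota$ by
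$$
\tfrac12\int_0^\rho f(s)^2\,ds=\kappa,\qquad \iota=\tfrac12f(\rho)^2>0 .
$$
We consider two kinds of patterns.
\begin{itemize}
\item[(G)] \emph{Gradual change.} $m_0$ is Lipschitz continuous on $\R$. Its derivative has bounded variation on compact sets and is Lipschitz continuous near $\rho$.
\item[(S)] \emph{Step.} $m_0=\delta\eins_{(0,\infty)}$ with $\delta>0$.
\end{itemize}
Under (G) put $J=\int_0^\rho f'(s)^2ds$. Since $\iota=\int_0^\rho ff'$, the constant of the introduction is $\Lambda=2\kappa J/\iota^2$. We have $\Lambda>1$, because equality in the Cauchy--Schwarz inequality together with $f(0)=0$ would force $f=0$ on $[0,\rho]$.

Finally, let $S_k$ be a random walk with $N(\iota,2\iota)$ steps. We use two known facts.
\begin{itemize}
\item[(R1)] The overshoot of $S$ over a level $y$ converges in law, as $y\to\infty$, to a variable $\chi$ with density $\iota^{-1}P(\min_{k\ge1}S_k>x)$, $x>0$ (Woodroofe, 1982, Ch.~2).
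\item[(R2)] There is a constant $b$ such that, for every $y$, the first passage time of $S$ over $y+b$ minimizes $E(\iota N+e^{y-S_N})$ among stopping times $N$ with finite mean. This is the optimality of the one-sided sequential probability ratio test (Chow, Robbins and Siegmund, 1971, pp.~107--108).
\end{itemize}
Put $\psi(x)=x+e^{-x}-1\ge0$. If $Z$ and $e^{-Z}$ are integrable, let
$$
\operatorname{gap}(Z)=EZ+\log Ee^{-Z}=\min_{y\in\R}E\psi(Z-y).
$$
This quantity is additive for independent summands. We write $\omega=\operatorname{gap}(\chi)$.

\section{Asymptotics for the minimax delay}
\label{SecMinimax}

We start with notation and estimates which apply under both (G) and (S). Put
$$
\lambda=\log h,\quad n=\lfloor\rho h\rfloor,\quad M=\lceil\lambda^2\sqrt h\,\rceil,\quad n_0=n-M,\quad n_1=n+M .
$$
Let $W$ and $W'$ be the sets of integers in $[n_0,n_1]$ and $[n-2M,n+2M]$. For a stopping time $\tau$ put $\bar\tau=(\tau\vee n_0)\wedge n_1$.

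We write $\tO(x)$ for $O(x\lambda^C)$ with some constant $C$. An event is \emph{negligible} if its probability is $O(h^{-k})$ for every $k$. Unless another measure is named, we work under $P_0$. Estimates of random quantities are understood to hold outside a negligible event, with nonrandom error bounds which are uniform in the time indices. They all follow from the fact that, outside a negligible event, $|\ip u\eta_t|\le\lambda|u|$ for any given polynomial number of nonrandom pairs $(u,t)$. Negligible events contribute $o(1)$ to the mean of a variable whose second moment is polynomial in $h$.

Let $v_t=(\mu_{t-j})_{j\ge0}$ be the signal seen backwards from time $t$, so that $v_t=0$ for $t\le0$. Put $I(t)=|v_t|^2/2$ and $\beta=|v_n|$. The likelihood ratio at time $t$ for a change $s$ steps earlier is
$$
L_{t,s}=\exp\{\ip{v_s}X_t-I(s)\}.
$$
Put $\ell_t=\log L_{t,t}=I(t)+\sum_{1\le i\le t}\mu_i\eta_i$. Expanding the square gives, for every $w$,
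\begin{equation}\label{key}
\ip wX_t-\tfrac12|w|^2=\ell_t+\ip{w-v_t}\eta_t-\tfrac12|w-v_t|^2 .
\end{equation}
In particular, the left side is at most $\ell_t+\lambda^2/2$ for $-H^2\le t\le n_1$.

Under (G) we have $\mu_t=f(t/h)+O(1/h)$ uniformly in $t$. Under (S), $\mu_t\to\delta/\sigma$ geometrically. In both cases $\beta^2=2\kappa h+O(1)$. With the standard normal variable $\zeta=\ip{v_{n_0}}\eta_{n_0}/|v_{n_0}|$ we obtain
\begin{gather}
\ell_t=\kappa h+\beta(\zeta-u_t)+\tO(h^{1/4})\quad(t\in W),\qquad\text{where } u_t=\iota(n-t)/\beta,\label{lin}\\
\max_{t\le n_0}\ell_t\le\kappa h-\iota M/2,\qquad \ell_{n_1}=\kappa h+(1+o(1))\iota M .\label{ends}
\end{gather}

The first lemma concerns time-invariant rules with finite memory. Suppose an \emph{alarm} at time $t\in\Z$ is defined by a condition on $(X_{t-H+1},\dots,X_t)$ which is the same for all $t$. Let $\tau$ be the first alarm after time $0$. Let $\calB_t$ be the event that there is an alarm at $t$ but none at the preceding $H^2$ times.

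\begin{lemma}\label{LemStat}
We have $H^2P_\infty(\calB_0)\le P_\infty(\tau\le H^2)$. If the $P_\infty$-probability $q$ of an alarm at time $0$ is exponentially small in $h$, then
$$
E_\infty\tau\ge(1-o(1))/P_\infty(\calB_0),\qquad D(\tau)\le(1+4Hq)E_0\tau .
$$
\end{lemma}

\begin{proof}
The events $\calB_1,\dots,\calB_{H^2}$ are disjoint and imply $\tau\le H^2$. This gives the first claim. For $t>H^2+H$, the event $\{\tau=t\}$ is contained in the two independent events $\calB_t$ and $\{\tau>t-H^2-H\}$. Summing over $t$ gives $1\le(H^2+H)q+P_\infty(\calB_0)E_\infty\tau$.

Put $p_\nu=P_\infty(\tau>\nu)$. Then $p_{\nu-1}-p_\nu\le qp_{\nu-H}$. If $4Hq\le1$, induction gives $p_\nu\ge(1-2q)p_{\nu-1}$ and $p_{\nu-H}\le(1+4Hq)p_\nu$. Under $P_\nu$, the waiting time from $\nu$ to the next alarm has mean $E_0\tau$ and is independent of $\{\tau>\nu-H\}$. Hence $E_\nu(\tau-\nu;\tau>\nu)\le p_{\nu-H}E_0\tau$.
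\end{proof}

For the rest of this section assume (G). Put $\dot v_t=v_t-v_{t-1}$ and
$$
\xi=\frac{\ip{\dot v_{n_0}}\eta_{n_0}}{|\dot v_{n_0}|},\qquad
R_t=\sum_{s\in W'}L_{t,s},\qquad
Z_t=\ell_t-\kappa h+\frac{\xi^2}2+\frac12\log\frac{2\pi h}J .
$$
The variables $\zeta$ and $\xi$ depend only on $\eta_1,\dots,\eta_{n_0}$, and $R_t$ is a window-limited Shiryaev--Roberts statistic. Inserting $1=\sum_sL_{0,s}/R_0$, shifting time and changing measure, we find
\begin{equation}\label{YP}
P_\infty(\calB_0)=\sum_{t\in W'}E_0(R_t^{-1};\calB_t).
\end{equation}

\begin{lemma}\label{LemEst}
For $s,t\in W'$,
\begin{gather}
|\dot v_t|^2=J/h+\tO(h^{-3/2}),\qquad \ip{v_t}{\dot v_t}=\iota+\tO(h^{-1/2}),\label{norms}\\
|v_s-v_t-(s-t)\dot v_n|=\tO(h^{-1/4}),\label{tangent}\\
I(t)=\kappa h+\iota(t-\rho h-d+\tfrac12)+f(\rho)f'(\rho)(t-n)^2/(2h)+o(1).\label{Iexp}
\end{gather}
In particular $E\zeta\xi\to\Lambda^{-1/2}$. For $t\in W$ and $s\in W'$,
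\begin{gather}
\ip{v_n}\eta_t/\beta=\zeta+\tO(h^{-1/4}),\qquad \ip{\dot v_n}\eta_t/|\dot v_n|=\xi+\tO(h^{-1/4}),\label{freeze}\\
\log L_{t,s}=\ell_t+(s-t)(J/h)^{1/2}\xi-(s-t)^2J/(2h)+\tO(h^{-1/4}),\label{LAN}\\
\log(R_t/\gamma)=Z_t+o(1).\label{RZ}
\end{gather}
\end{lemma}

\begin{proof}
Put $\dot\mu_i=\mu_i-\mu_{i-1}$. Since $m_0'$ has locally bounded variation and $\sum j|a_j|<\infty$,
\begin{equation}\label{TV}
\sup_i|\dot\mu_i|+\sum_{i\le2n}|\dot\mu_i-\dot\mu_{i-1}|+\sum_{i\le2n}|\dot\mu_i-f'(i/h)/h|=O(1/h).
\end{equation}
This gives \eqref{norms}, because $2\ip{v_t}{\dot v_t}=\mu_t^2+|\dot v_t|^2$. It also gives $|\dot v_t-\dot v_n|^2=O(|t-n|/h^2)$, and \eqref{tangent} follows by summation.

Write $f_i=f(i/h)$. By the trapezoidal rule, $\frac12\sum_{i\le n}f_i^2=\kappa h+\iota(n-\rho h+\frac12)+o(1)$. The sum $\sum_{i\le n}f_i(f_i-f_{i-j})$ is $O(j)$ and tends to $j\iota$ for fixed $j$. Hence $\frac12\sum_{i\le n}(\mu_i^2-f_i^2)\to-d\iota$, which proves \eqref{Iexp} for $t=n$. For other $t$ use $\mu_i^2/2=\iota+f(\rho)f'(\rho)(i-n)/h+\tO(1/h)$ on $W'$.

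The differences in \eqref{freeze} are centered normal variables with variance $O(M/h)$. Now \eqref{LAN} follows from \eqref{key} with $w=v_s$. Finally, sum the exponential of \eqref{LAN} over $s$. This is a Riemann sum for a Gaussian integral. The range of $s-t$ contains $[-M,M]$, and the maximum lies at $s-t=O(\lambda\sqrt h)$. Thus $R_t=(1+o(1))(2\pi h/J)^{1/2}\exp(\ell_t+\xi^2/2)$.
\end{proof}

The next lemma converts the mean of $Z_T$ into a delay. Define
$$
\Delta_h=\rho h-\frac1{2\iota}\log\frac{2\pi eh}J+\frac\omega\iota-\frac{\kappa f(\rho)f'(\rho)}{\iota^3}+d-\frac12 .
$$

\begin{lemma}\label{LemWald}
If $T$ is a stopping time with values in $W$ and $EZ_T^-=\tO(1)$, then
$$
\iota(ET-\Delta_h)=(1+o(1))EZ_T-\omega+o(1).
$$
\end{lemma}

\begin{proof}
Put $x=\ell_T-\kappa h=\tO(h^{1/2})$. By \eqref{lin}, $\iota(T-n)=x-\beta\zeta+\tO(h^{1/4})$. Therefore
$$
\iota^2E(T-n)^2/h=2\kappa+o(1)+\tO(h^{-1/2})E|x|,
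$$
and $E|x|=EZ_T+\tO(1)$ by assumption. Optional stopping gives $E\ell_T=EI(T)$. Now insert \eqref{Iexp} and $Ex=EZ_T-\frac12\log(2\pi eh/J)$.
\end{proof}

We also need to know the cost of the overshoot, and that no rule can avoid it.

\begin{lemma}\label{LemOver}
Let $A=\kappa h+\tO(1)$ be $\calF_{n_0}$-measurable with polynomially bounded second moment. Let $T$ be a stopping time with values in $W$.
\begin{itemize}
\item[(i)] If $\ell_T>A-o(1)$ and $\ell_t\le A+o(1)$ for $n_0\le t<T$, then $\ell_T-A\to\chi$ in law, and the means converge.
\item[(ii)] For each $\varepsilon>0$ there is a constant $K$, depending only on $\varepsilon$ and $\iota$, such that
$\liminf E[\psi(\ell_T-A)\wedge K]\ge\omega-\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\calF_{n_0}$ and put $y=A-\ell_{n_0}$, which tends to infinity by \eqref{ends}. The Kullback--Leibler divergence between $(\ell_{n_0+k}-\ell_{n_0})_{k\le2M}$ and $(S_k)_{k\le2M}$ is $O(M^3/h^2)=o(1)$. For bounded functionals we may thus replace the first walk by the second. Note also that, given the past and given that a normal step crosses a level from below, the overshoot has uniformly bounded first and second moments.

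(i) Let $\delta_h\to0$ bound the two error terms. By (R1), the overshoot at the first passage over $A-\delta_h$ converges to $\chi$. It exceeds $2\delta_h$ with probability tending to one, and then this passage time equals $T$. Moreover, $|\ell_T-A|$ is at most $\delta_h$ plus the overshoot over $A+\delta_h$, which gives uniform integrability.

(ii) Put $x_k=S_k-y$. If $EN<\infty$, then $E\psi(x_N)=E(\iota N+e^{y-S_N})-y-1$. By (R1) and (R2), the minimum over $N$ tends to $E\psi(b+\chi)\ge\omega$ as $y\to\infty$. It remains to account for the truncation at $K$.

Let $N$ be a stopping time with $E[\psi(x_N)\wedge K]\le\omega$. Let $N_K$ be the first passage of $x_k$ over $K$, and put $\calE=\{N_K\le N\}$. Define $N'\le N_K$ as follows. On $\calE$ put $N'=N_K$. Outside $\calE$ put $N'=N$ if $\psi(x_N)\le K$. In the remaining case $x_N<0$, and we continue until $x_k>0$. Since $\psi(x)\le x$ for $x\ge0$, this continuation has mean cost at most a constant $C$. For $K>C$ it therefore costs less than $\psi(x_N)\wedge K=K$.

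As $\{N\ge k\}$ is determined before step $k$, we have $E(\psi(x_{N'});\calE)\le(K+C)P(\calE)$. On $\calE$,
$$
\psi(x_N)\wedge K\ge K-1+\inf_{k\ge0}(x_{N_K+k}-x_{N_K}).
$$
The infimum is integrable and independent of $\calE$. After enlarging $C$ we get $E(\psi(x_N)\wedge K;\calE)\ge(K-C)P(\calE)$. Hence $P(\calE)\le\omega/(K-C)$ and
$$
E\psi(x_{N'})\le E[\psi(x_N)\wedge K]+2C\omega/(K-C).
$$
The left side is at least $\omega-o(1)$, and the claim follows for large $K$.
\end{proof}

We can now determine the benchmark against which kernels will be measured.

\begin{theorem}\label{ThMinimax}
Under (G), $D_h^*=\Delta_h+o(1)$ as $h\to\infty$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $E_\infty\tau\ge\gamma$. Truncating $\tau$ at a fixed time does not increase $D(\tau)$, so we may assume $E_\infty\tau<\infty$. Draw $\nu\ge0$ with probability $P_\infty(\tau>\nu)/E_\infty\tau$ and draw the data from $P_\nu(\,\cdot\mid\tau>\nu)$. Move the time origin to $\nu$ and include $\nu$ in $\calF_0$. Call the resulting measure $Q$. Then $N=\tau-\nu$ is a stopping time and $E_QN\le D(\tau)$.

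Under $Q$ the variables $\eta_1,\eta_2,\dots$ are i.i.d.\ standard normal and independent of $\calF_0$. An event $\calE$ depending only on $(\eta_i)_{i>-H}$ satisfies
$$
Q(\calE)\le P_0(\calE)\sum_{\nu\ge0}P_\infty(\tau>\nu-H)/E_\infty\tau\le2P_0(\calE).
$$
Hence \eqref{lin}, \eqref{ends} and Lemmas~\ref{LemEst}--\ref{LemOver} hold under $Q$.

For any function $F\ge0$ of the data seen backwards from the stopping time, a change of measure gives
$$
E_Q(F;N=t)\le\gamma^{-1}E_\infty(FL_{\tau,t}).
$$
Taking for $F$ the indicator of $\log L_{\tau,t}\le\kappa h-\iota M/2$ and using \eqref{ends}, we see that $\{N<n_0\}$ is negligible. Thus $T=\bar N$ satisfies $E_QT\le D(\tau)+o(1)$. Taking $F=1/R_\tau$ and summing over $t\in W$ gives $E_Q(\gamma/R_N;N\in W)\le1$. By \eqref{RZ}, and by \eqref{ends} on $\{N>n_1\}$, there is an event $\calG$ with negligible complement such that $E_Q(e^{-Z_T};\calG)\le1+o(1)$. Consequently $E_QZ_T^-=O(1)$ and
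\begin{equation}\label{lagr}
E_QZ_T\ge E_Q(\psi(Z_T);\calG)-o(1).
\end{equation}
By Lemma~\ref{LemOver}(ii) the right side is at least $\omega-o(1)$. Lemma~\ref{LemWald} gives $D(\tau)\ge\Delta_h-o(1)$.

\emph{Upper bound.} Fix $0<\varepsilon<1$. Raise an alarm when $\log(R_t/\gamma)>\log Ee^{-\chi}+\varepsilon$, let $\tau$ be the resulting rule, and put $T=\bar\tau$. By \eqref{key} and \eqref{ends}, there is no alarm in $[-H^2,n_0]$ and there is one at $n_1$. Hence $\tau=T$, and for $t\in W'$ the event $\calB_t$ occurs exactly if $t=T$. By \eqref{RZ} and Lemma~\ref{LemOver}(i), $Z_T\to\chi+\log Ee^{-\chi}+\varepsilon$ in law and $EZ_T\to\omega+\varepsilon$.

Since $\gamma/R_t$ is bounded on $\calB_t$, \eqref{YP} gives $\gamma P_\infty(\calB_0)\to e^{-\varepsilon}$. Lemma~\ref{LemStat} applies because $E_\infty R_0=4M+1$, and it shows that $E_\infty\tau\ge\gamma$ for large $h$.

As $f$ is bounded and nondecreasing, $\ip{v_n}{v_t}\ge\beta^2-O(1)$ for all $t\ge n$. So the events $\{\log L_{kn,n}>\kappa h+1\}$, $k\ge1$, have probability at least $1/3$. They are independent, and each of them forces an alarm. Thus $E_0\tau^2=O(h^2)$ and $E_0\tau=ET+o(1)$. Lemmas~\ref{LemStat} and~\ref{LemWald} now give $D(\tau)\le\Delta_h+\varepsilon/\iota+o(1)$.
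\end{proof}

\section{Optimal kernels at a fixed false alarm level}
\label{SecKernels}

We first bring an arbitrary kernel rule into a convenient form.

\begin{lemma}\label{LemRed}
Assume (G) or (S), and let $\tau_0$ be a kernel rule with $E_\infty\tau_0\ge\gamma$. Then there is a vector $w$, with $w_j=0$ for $j\ge H$, such that the alarms
$$
U_t:=\ip wX_t-\tfrac12|w|^2>A_0:=\tfrac12|w|^2,
$$
the associated rule $\tau$ and $T=\bar\tau$ have the following properties.
\begin{itemize}
\item[(i)] $P_\infty(\calB_0)\le(1+o(1))/\gamma$ and $A_0\ge\kappa h-O(\lambda)$.
\item[(ii)] There is no alarm in $[-H^2,n_0]$, and $ET\le D(\tau_0)+o(1)$.
\item[(iii)] If $\tau\le n_1$, then $\ell_T\ge A_0+\frac12|w-v_T|^2-\lambda|w-v_T|$. In any case $\ell_T\ge\kappa h-\tO(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Normalize the weights of $\tau_0$ to have norm one, and let $c$ be the threshold. Split the weights at $H$ into a head $w'$ and a tail $w''$. Let $\tau$ use the alarms $\ip{w'}X_t>c+h^{-3}$. The two rules agree up to time $n_1$, unless $|\ip{w''}X_t|>h^{-3}$ or $|\ip{w'}X_t-c|\le h^{-3}$ for some $1\le t\le n_1$. This has probability $O(h^{-2})$, so $E_0(\tau\wedge n_1)\le E_0\tau_0+o(1)$.

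We claim that $q:=P_\infty(\tau\le H^2)\le(1+o(1))H^2/\gamma$, and may assume $q\ge1/\gamma$. Divide time into blocks of length $H+H^2$. Call a block successful if one of the new alarms occurs at one of its last $H^2$ times. Under $P_\infty$ the blocks are independently successful with probability $q$. If $s_j$ is the end of the $j$-th successful block, then $s_{j+1}-s_j$ is independent of $\calF_{s_j}$, and hence
$$
\gamma\le E_\infty\tau_0\le\frac{H+H^2}q\Bigl(1+\sum_{j\ge1}P_\infty(\tau_0>s_j)\Bigr).
$$
If $\tau_0>s_j$, then $\ip{w''}\eta_t<-h^{-3}$ at $j$ or more times $t\in[1,s_j]$. The sum of these variables over $j$ given times has variance at most $jh^{-10}$, by Young's inequality. Chernoff's binomial bound gives $P_\infty(s_j>j\gamma^2)\le e^{-jh}$ for large $h$. A union bound over the sets of $j$ times yields
$$
P_\infty(\tau_0>s_j)\le e^{-jh}+(e\gamma^2)^je^{-jh^4/2}.
$$
The sum over $j$ is $o(1)$, which proves the claim.

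The bound on $P_\infty(\calB_0)$ now follows from Lemma~\ref{LemStat}. The standardized threshold $b=(c+h^{-3})/|w'|$ satisfies $1-\Phi(b)\le q$, so $b>0$ and $b^2/2\ge\kappa h-O(\lambda)$. Take $w=bw'/|w'|$. This proves (i), and (ii) and (iii) follow from \eqref{key} and \eqref{ends}.
\end{proof}

Our main result is the following.

\begin{theorem}\label{ThGradual}
Under (G),
$$
\lim_{h\to\infty}(D_h^K-D_h^*)=\frac{\Lambda-1-\log\Lambda}{2\iota}.
$$
The value $D_h^K$ is attained up to $o(1)$ by the weights $w_j=\mu_{n-j}$ with a threshold
$$
c=\tfrac12\beta^2+\log\gamma+\log\frac{\iota\,Ee^{-\chi}}{\beta\sqrt{2\pi}}+o(1).
$$
\end{theorem}

\begin{remark}
The optimal weights satisfy $\sigma w_j=m_0(\rho-j/h)+O(1/h)$. They are given by the time-reversed pattern, as in Steland (2005), with $\rho$ now determined by the false alarm level.
\end{remark}

\begin{proof}
\emph{Step 1: false alarms of the proposed rule.} Fix $0<\varepsilon<1$ and raise an alarm when
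$$
\log L_{t,n}>\alpha:=\kappa h+\log\frac{\iota\,Ee^{-\chi}}{\beta\sqrt{2\pi}}+\varepsilon .
$$
With $\varphi$ the standard normal density,
$$
P_\infty(\calB_0)=E_0(e^{-\ell_n};\calB_n)
=\frac{e^{-\alpha}}\beta\int_0^\infty e^{-x}\varphi\Bigl(\frac{\alpha+x-I(n)}\beta\Bigr)P_0(\calB_n\mid\ell_n=\alpha+x)\,dx .
$$
Let $w^{(j)}$ denote a sequence $w$ shifted $j$ places to the right, and put $b_j=v_n-v_n^{(j)}$. Given $\ell_n=\alpha+x$, the event $\calB_n$ means that $\ip{b_j}X_n\ge x$ for $1\le j\le H^2$. Since $\ip{b_j}{v_n}=|b_j|^2/2$, these variables are conditionally normal, with means $(1+o(1))|b_j|^2/2$ and covariances $\ip{b_i}{b_j}-|b_i|^2|b_j|^2/(4\beta^2)$.

For fixed $i,j$ we have $\ip{b_i}{b_j}\to2\iota\min(i,j)$, so the finite-dimensional laws converge to those of $S$. The first $j$ coordinates of $b_j$ show that $|b_j|^2\ge c_0\min(j,h)$ with $c_0>0$. By a union bound, large $j$ therefore contribute uniformly little, and the conditional probability tends to $P(\min_{k\ge1}S_k>x)$. Dominated convergence and (R1) give $\gamma P_\infty(\calB_0)\to e^{-\varepsilon}$. By Lemma~\ref{LemStat}, the rule $\tau$ satisfies $E_\infty\tau\ge\gamma$ for large $h$.

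\emph{Step 2: its delay.} As in the proof of Theorem~\ref{ThMinimax}, $\tau$ equals $T=\bar\tau$ and $D(\tau)\le ET+o(1)$. By \eqref{LAN},
$$
\log L_{t,n}=\ell_t+\sqrt\Lambda\,u_t\xi-\Lambda u_t^2/2+o(1),\qquad t\in W .
$$
The correction to $\ell_t$ is $\tO(1)$. It can affect the decision only if $\ell_t=\kappa h+\tO(1)$, and then $u_t=\zeta+\tO(h^{-1/4})$ by \eqref{lin}. Thus Lemma~\ref{LemOver}(i) applies with $A=\alpha-\sqrt\Lambda\,\zeta\xi+\Lambda\zeta^2/2$. It gives $E\ell_T=\alpha-1+\Lambda/2+E\chi+o(1)$. Since $\beta^2J/(h\iota^2)\to\Lambda$,
$$
EZ_T\to\omega+\varepsilon+\tfrac12(\Lambda-1-\log\Lambda).
$$
Lemma~\ref{LemWald} and Theorem~\ref{ThMinimax} yield the upper bound, on letting $\varepsilon\to0$ slowly.

\emph{Step 3: competitive kernels are close to $v_n$.} Take any kernel rules with mean time to false alarm at least $\gamma$, along a sequence $h\to\infty$. We may assume that their delays are at most $\Delta_h+O(1)$. Let $w,U_t,A_0,\tau,T$ be as in Lemma~\ref{LemRed}. Then $Z_T\ge-\tO(1)$, so Lemma~\ref{LemWald} gives $EZ_T\le O(1)$. It also shows that it suffices to prove
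\begin{equation}\label{goal}
\liminf EZ_T\ge\omega+\tfrac12(\Lambda-1-\log\Lambda).
\end{equation}

By Markov's inequality, $\ell_T\le\kappa h+\tO(1)$ with probability at least $1/2$. On this event $\tau\le n_1$ by \eqref{ends}, and Lemma~\ref{LemRed}(iii) gives $A_0\le\kappa h+\tO(1)$ and $|w-v_T|=\tO(1)$. But $A_0$ and $w$ are nonrandom, and $|v_t-v_n|=\tO(1)$ on $W'$. Hence
$$
A_0=\kappa h+\tO(1),\qquad |g|=\tO(1)\quad\text{for }g=w-v_n .
$$
It follows that $U_t=\ell_t+\tO(1)$ on $W$, that $\tau=T$, and that $\calB_T$ occurs. By \eqref{YP}, \eqref{RZ} and Lemma~\ref{LemRed}(i), $E(e^{-Z_T};\calG)\le1+o(1)$ for an event $\calG$ with negligible complement. As in \eqref{lagr},
\begin{equation}\label{lagr2}
EZ_T\ge E(\psi(Z_T);\calG)-o(1).
\end{equation}
In particular, $Z_T$ is tight.

\emph{Step 4: the law of the noise at the alarm.} Put $r=\sqrt{\Lambda-1}>0$, and let $e_1,e_2$ be the Gram--Schmidt orthonormalization of $v_n,\dot v_n$. By \eqref{norms},
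\begin{equation}\label{frame}
(\beta/\iota)\dot v_n=e_1+re_2+\tO(h^{-1/2}).
\end{equation}
By \eqref{TV}, the sequences $e_1$ and $e_2$ have total variation $O(h^{-1/2})$. Decompose the noise seen backwards from time $t$ as
$$
(\eta_{t-j})_{0\le j<2H}=z_te_1+z_t'e_2+\eta_t^\perp ,
$$
with $\eta^\perp_t$ orthogonal to $e_1,e_2$. The three components are independent, and their laws do not depend on $t$. Put $g_1=\ip g{e_1}$ and $g_2=\ip g{e_2}$. The excess over the threshold is
\begin{equation}\label{excess}
x_t:=U_t-A_0=\bigl[\ip w{v_t}-|w|^2\bigr]+(\beta+g_1)z_t+g_2z_t'+\ip g{\eta_t^\perp}.
\end{equation}
For $t\in W$ the bracket equals $I(t)-A_0-|w-v_t|^2/2=-\beta u_t+\tO(1)$.

Let $m=\lceil h^{1/10}\rceil$. If $s,t\in W$ and $t-s\ge m$, then $U_t-U_s\ge\iota(t-s)/2-\tO(\sqrt{t-s})>0$. An alarm at $T<t-m$ would thus force an alarm at $t-1$. Consequently, for $t\in W$,
\begin{equation}\label{local}
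T=t\quad\Longleftrightarrow\quad 0<x_t\le\min_{1\le j\le m}(U_t-U_{t-j}).
\end{equation}
We next show that the minimum hardly depends on $t,z_t,z_t'$. By \eqref{norms}, $\ip w{\dot v_s}=\iota+\tO(h^{-1/2})$ on $W'$. Since $\sup_i|w_i|=\tO(1)$, the bound on the total variation of $e_k$ gives
$$
\ip{w-w^{(j)}}{e_k}=\sum_iw_i\bigl(e_k(i)-e_k(i+j)\bigr)=\tO(jh^{-1/2}),\qquad k=1,2 .
$$
So the minimum in \eqref{local} equals $\Gamma(\eta_t^\perp)+\tO(h^{-2/5})$, where
$$
\Gamma(\eta^\perp)=\min_{1\le j\le m}\{\iota j+\ip{w-w^{(j)}}{\eta^\perp}\}.
$$
The function $\Gamma$ does not depend on $t$, and the term $j=1$ shows that $\Gamma(\eta^\perp_t)\le\tO(1)$.

By \eqref{excess}, the conditional density of $x_t$ given $(z_t',\eta_t^\perp)$ is $O(h^{-1/2})$. Replacing the minimum in \eqref{local} by $\Gamma(\eta_t^\perp)$ therefore changes the event by a set of probability $\tO(h^{-9/10})$. The sum of these errors over $t\in W$ is $o(1)$. Moreover, outside a negligible set of values of $(z_t',\eta_t^\perp)$, the conditional density equals $(1+o(1))\varphi(u_t)/\beta$ on $(0,\Gamma(\eta_t^\perp)]$. Hence, uniformly over measurable $F$ with $0\le F\le1$,
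\begin{equation}\label{product}
EF(u_T,z_T',x_T,\eta_T^\perp)=\sum_{t\in W}\frac{\varphi(u_t)}\beta\,E\int_0^{\Gamma(\eta_0^\perp)^+}F(u_t,z_0',x,\eta_0^\perp)\,dx+o(1).
\end{equation}
The right side is a product measure in $u$, $z'$ and $(x,\eta^\perp)$. Thus, up to $o(1)$ in total variation, $u_T$, $z_T'$ and $(x_T,\eta_T^\perp)$ are independent. The first two are asymptotically standard normal, since the $u_t$ form a grid of mesh $\iota/\beta$ whose range exhausts $\R$.

\emph{Step 5: decomposition of $Z_T$.} Write $u=u_T$ and $z'=z_T'$. Since $x_T=\tO(1)$, \eqref{excess} gives $z_T=u+\tO(h^{-1/2})$. By \eqref{tangent} and \eqref{frame}, $w-v_t$ differs from $g+u_t(e_1+re_2)$ by a nonrandom vector of norm $\tO(h^{-1/4})$. Therefore
\begin{align*}
\ip{w-v_T}\eta_T&=\ip g{\eta_T^\perp}+g_1u+g_2z'+u(u+rz')+o(1),\\
\tfrac12|w-v_T|^2&=\tfrac12|g|^2+u(g_1+rg_2)+\tfrac12\Lambda u^2+o(1).
\end{align*}
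By \eqref{freeze}, $\zeta=u+\tO(h^{-1/4})$ and $\xi=(u+rz')/\sqrt\Lambda+\tO(h^{-1/4})$. Put $G=(z'-ru)/\sqrt\Lambda$. Comparing coefficients shows that
$$
\tfrac12\Lambda u^2-u(u+rz')+\frac{(u+rz')^2}{2\Lambda}=\tfrac12(\Lambda-1)G^2 .
$$
Solving \eqref{key} for $\ell_T$, we arrive at
\begin{equation}\label{split}
Z_T=\Xi-\theta G+\tfrac12(\Lambda-1)G^2+o(1),
\end{equation}
where $\theta=g_2\sqrt\Lambda=\tO(1)$ is nonrandom and
$$
\Xi=A_0-\kappa h+\tfrac12\log(2\pi h/J)+\tfrac12|g|^2+x_T-\ip g{\eta_T^\perp}.
$$

By Step 4, $G$ is asymptotically standard normal and independent of $\Xi$. Since $Z_T$ is tight, $\theta$ must be bounded, and then $\Xi$ is tight. Pass to a subsequence along which $EZ_T$ tends to its lower limit, $\theta\to\theta_\infty$, and $(\Xi,G)$ converges in law to an independent pair $(\Xi_\infty,G_\infty)$. Then $Z_T$ converges in law to $Z_\infty=\Xi_\infty+V$, where $V=-\theta_\infty G_\infty+\frac12(\Lambda-1)G_\infty^2$. By \eqref{lagr2} and Fatou's lemma, $E\psi(Z_\infty)$ is finite and
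$$
\lim EZ_T\ge E\psi(Z_\infty)\ge\operatorname{gap}(Z_\infty)=\operatorname{gap}(\Xi_\infty)+\operatorname{gap}(V).
$$
A Gaussian integral gives
$$
\operatorname{gap}(V)=\tfrac12(\Lambda-1-\log\Lambda)+\theta_\infty^2/(2\Lambda).
$$

Finally, $G=(\xi-\sqrt\Lambda\,\zeta)/r+\tO(h^{-1/4})$, and the leading term is $\calF_{n_0}$-measurable. By \eqref{split}, for each fixed $y$ we can therefore write $\Xi-y=\ell_T-A+o(1)$ with $A$ as in Lemma~\ref{LemOver}. As $\psi\wedge K$ is bounded and uniformly continuous, part (ii) of that lemma gives $E\psi(\Xi_\infty-y)\ge\omega$. Hence $\operatorname{gap}(\Xi_\infty)\ge\omega$, and \eqref{goal} is proved.
\end{proof}

We turn to a jump. Here the fluctuations of the alarm time are large enough to affect the choice of weights. Put $\bPhi=1-\Phi$ and $\Psi=\bPhi^{1/2}$, and let
$$
\mathsf u(y)=y+\int_{-\infty}^y\frac{(1-\Psi)^2}{2\Psi}+\int_y^\infty\frac\Psi2 .
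$$
Then $\mathsf u'=1/(2\Psi)$, so $\mathsf u$ is an increasing bijection of $\R$. Denote its inverse by $\mathsf y$ and define
$$
K^*(u)=\Psi(\mathsf y(u)),\qquad u\in\R .
$$

\begin{theorem}\label{ThJump}
Under (S),
$$
\iota D_h^K=\log\gamma+(c_*+o(1))\sqrt{2\log\gamma},\qquad c_*=\int_\R(\Psi-\Psi^2).
$$
This is attained by the weights $w_j=K^*(\iota(j-n)/\beta)$, $0\le j<2n$, with threshold $|w|\sqrt{2\log\gamma}$.
\end{theorem}

\begin{remark}
The function $K^*$ decreases from $1$ to $0$, and $K^*(u)\sim1/(2u\sqrt{\log u})$ as $u\to\infty$. So the optimal weights are nearly constant up to lag $\iota^{-1}\log\gamma$, and then decay almost hyperbolically on the scale $\sqrt{\log\gamma}$.
\end{remark}

\begin{proof}
Write $f$ for the constant $\delta/\sigma=\sqrt{2\iota}$. The vector $v_t$ differs from $f\eins_{[0,t)}$ by a sequence with bounded absolute sum. Also $I(t)=\iota t+O(1)$ and $\beta=\sqrt{2\log\gamma}+o(1)$.

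\emph{Lower bound.} Let $w,U_t,A_0,\tau,T$ be as in Lemma~\ref{LemRed}, and put $x=\ell_T-\kappa h\ge-\tO(1)$. Optional stopping gives $\iota ET=\log\gamma+Ex+O(1)$. We must show that $Ex\ge(c_*-o(1))\beta$, and may assume $Ex\le O(\sqrt h)$.

By Markov's inequality and \eqref{ends}, $P(\tau>n_1)\to0$. Moreover, with probability at least $1/2$ we have $x\le O(\sqrt h)$ and $\tau\le n_1$. On that event Lemma~\ref{LemRed}(iii) gives $A_0=\kappa h+O(\sqrt h)$ and $|w-v_T|^2=O(\sqrt h)$, while \eqref{lin} gives $T-n=O(\lambda\sqrt h)$. Thus $|w-v_n|^2=O(\lambda\sqrt h)=o(M)$, and $|w-v_t|=\tO(h^{1/4})$ on $W$.

Put $k_j=w_j/f=\tO(h^{1/4})$ and
$$
q_t=\iota\sum_{j\ge0}(k_j-\eins(j<t))^2,\qquad y_t=(\iota t-A_0-q_t)/\beta,\qquad \bar y_t=\max_{n_0\le s\le t}y_s .
$$
Then $q_t=\frac12|w-v_t|^2+\tO(h^{1/4})$ on $W$, and $y_{t+1}-y_t=2\iota k_t/\beta=o(1)$. We have
\begin{equation}\label{xq}
x\ge(1-o(1))q_T-\tO(h^{1/4}).
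\end{equation}
For $\tau\le n_1$ this is Lemma~\ref{LemRed}(iii). For $\tau>n_1$, both $x$ and $q_T$ equal $(1+o(1))\iota M$.

By \eqref{key} and \eqref{lin}, $U_t-A_0=\beta(\zeta+y_t+o(1))$ on $W$. Hence $P(\tau>t)=\bPhi(\bar y_t)+o(1)$ uniformly on $W$. In particular $\bar y_{n_0}\to-\infty$ and $\bar y_{n_1}\to\infty$. With $p_j=P(T>j)$,
$$
E(k_j-\eins(j<T))^2=k_j^2-2k_jp_j+p_j\ge2k_j^+(\sqrt{p_j}-p_j).
$$
Since $2\iota k_j^+\ge\beta(\bar y_{j+1}-\bar y_j)$, summation gives
$$
Eq_T\ge\beta\sum_{n_0\le j<n_1}(\bar y_{j+1}-\bar y_j)(\sqrt{p_j}-p_j).
$$
All terms are nonnegative. For fixed $C$, those with $|\bar y_j|\le C$ form, up to $o(1)$, a Riemann sum for $\int_{-C}^C(\Psi-\Psi^2)$. Letting $C\to\infty$ and using \eqref{xq} proves the lower bound.

\emph{Upper bound.} For the stated rule $\tau$, the in-control probability of an alarm at a given time is $\bPhi(\sqrt{2\log\gamma})=o(1/\gamma)$. By Lemma~\ref{LemStat}, $E_\infty\tau\ge\gamma$, and it suffices to bound $E_0\tau$.

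Put $C_1(u)=u-\int_{-\infty}^u(1-K^*)$ and $C_2=\int_\R((K^*)^2-\eins_{(-\infty,0)})$. Substituting $du=dy/(2\Psi)$ in the definition of $\mathsf u$ gives
$$
\mathsf y(u)=u-\int_{-\infty}^u(1-K^*)^2-\int_u^\infty(K^*)^2=2C_1(u)-C_2 .
$$
Let $0\le t\le2n$ and $u=\iota(t-n)/\beta$. Comparing monotone sums with integrals, we obtain
$$
f|w|=\beta+C_2+o(1),\qquad f\ip w{v_t}=\beta^2+2\beta C_1(u)+O(1).
$$
Hence, uniformly in these $t$,
$$
P_0\bigl(\ip wX_t\le|w|\sqrt{2\log\gamma}\,\bigr)=\bPhi\bigl((1+o(1))\mathsf y(u)+o(1)\bigr).
$$
For $t\ge1$ this bounds $P_0(\tau>t)$. As $y\to\infty$, both $\log\mathsf u(y)$ and $\log\mathsf u'(y)$ are asymptotic to $y^2/4$. So dominated convergence applies and gives
$$
\sum_{0\le t<2n}P_0(\tau>t)\le n+\frac\beta\iota\Bigl(\int_\R\bigl[\bPhi(\mathsf y(u))-\eins(u<0)\bigr]du+o(1)\Bigr).
$$
The integral equals
$$
E\mathsf u(\zeta)=\int_\R\Bigl(\frac{(1-\Psi)^2}{2\Psi}\Psi^2+\frac\Psi2(1-\Psi^2)\Bigr)=c_* .
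$$
At $t=2n$ we have $\mathsf y(u)^2\sim2\log h$, and for $t\ge2n$ the mean $\ip w{v_t}$ changes only by $O(1)$. Thus the statistics at times $2n,4n,\dots$ miss the threshold independently, each with probability $h^{-1+o(1)}$. It follows that $\sum_{t\ge2n}P_0(\tau>t)\le h^{o(1)}$, which completes the proof.
\end{proof}

The price in Theorem~\ref{ThGradual} would vanish if $m_0'$ were proportional to $m_0$. This requires a drift which has been growing exponentially since the infinite past, and for such a drift there is an exact result. Fix $\vartheta>0$. For $b>0$ let $P_{\nu,b}$ be the law of
$$
Y_i=be^{\vartheta(i-\nu)}+\epsilon_i,\qquad i\in\Z,
$$
so that $\nu$ is the time at which the drift reaches size $b$. For a stopping time $\tau\ge0$ put
$$
\Pi_b(\tau)=\sum_{\nu\ge0}P_{\nu,b}(\tau>\nu).
$$
This is the risk, under a flat prior on $\nu$, that the drift reaches size $b$ without a signal. The EWMA chart of the residuals is $\tau_c=\inf\{t\ge0:V_t>c\}$, where $V_t=\sum_{j\ge0}e^{-\vartheta j}X_{t-j}$.

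\begin{theorem}\label{ThEWMA}
Let $c\in\R$. Every stopping time $\tau$ with $E_\infty\tau\ge E_\infty\tau_c$ satisfies $\Pi_b(\tau)\ge\Pi_b(\tau_c)$ for all $b>0$ simultaneously.
\end{theorem}

\begin{proof}
Under $P_{\nu,b}$ the residual $X_i$ has mean $b'e^{\vartheta(i-\nu)}$, where $b'=b\,a(e^{-\vartheta})>0$. These means are square summable over $i\le\nu$. So the density of $P_{\nu,b}$ with respect to $P_\infty$ on $\calF_\nu$ is $L(V_\nu)$, where $L(z)$ is a positive multiple of $e^{b'z}$. Hence
$$
\Pi_b(\tau)=E_\infty\sum_{0\le t<\tau}L(V_t).
$$
Under $P_\infty$, $V$ is a stationary Gaussian AR(1) chain. Its passage times have finite mean, both from a fixed state and from the stationary law.

Let $V^z$ be the chain started at $z$, with the same innovations for all $z$, and let $N_z=\inf\{t\ge1:V_t^z>c\}$. Put
$$
F(z)=E\sum_{0\le t<N_z}(k-L(V_t^z)),
$$
where $k>0$ is chosen so that $F(c)=0$. If $z\le z'$, then $V^z\le V^{z'}$ and $N_z\ge N_{z'}$. Since $L$ is increasing, the strong Markov property gives
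\begin{equation}\label{couple}
F(z)\ge F(z')+E\bigl(F(V^z_{N_{z'}});\,V^z_{N_{z'}}\le c\bigr).
\end{equation}
Take $z\le z'=c$ and iterate this inequality $j$ times. Then $F(z)$ is bounded below by the mean of the part of its defining sum which follows a stopping time that is at least $j$. The summands are bounded and $EN_z<\infty$, so this mean tends to $0$. Thus $F\ge0$ on $(-\infty,c]$. Taking $z=c$ in \eqref{couple} now shows that $F\le0$ on $(c,\infty)$.

It follows that $F^+=F\eins_{(-\infty,c]}$ and $k-L(z)+EF^+(V_1^z)=F(z)\le F^+(z)$. So $F^+(V_t)+\sum_{0\le i<t}(k-L(V_i))$ is a $P_\infty$-supermartingale, and
$$
kE_\infty(\tau\wedge t)-\Pi_b(\tau\wedge t)\le E_\infty F^+(V_0)=kE_\infty\tau_c-\Pi_b(\tau_c).
$$
Let $t\to\infty$.
\end{proof}

\section{Examples}
\label{SecExamples}

Only the values of $m_0$ on $[0,\rho]$ enter the limit in Theorem~\ref{ThGradual}. Unbounded patterns below are understood to be held constant after some time greater than $\rho$.

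\begin{example}
Let $m_0(s)=bs^k$ for $s\ge0$, with $k\ge1$. Then $\Lambda=4k^2/(4k^2-1)$, whatever the values of $b$ and $\kappa$. For a linear drift,
$$
D_h^K-D_h^*\to\Bigl(\frac13-\log\frac43\Bigr)\frac{\sigma^2}{m_0(\rho)^2}\approx0.0457\,\frac{\sigma^2}{m_0(\rho)^2},
$$
and the one-sided triangular kernel is optimal. For a quadratic drift the numerical factor is $\frac1{15}-\log\frac{16}{15}\approx0.0021$. Cusps, $0<k<1$, are not covered by our theorems.
\end{example}

\begin{example}
Let $m_0(s)=\delta\min(s/b,1)$ for $s\ge0$, and suppose the ramp levels off before it is detected, that is, $b<\rho$. Then
$$
\rho=\frac{2\kappa\sigma^2}{\delta^2}+\frac{2b}3,\qquad \Lambda=\frac{4\rho}b-\frac83 .
$$
The price grows like $4\sigma^2\rho/(\delta^2b)$ as $b\to0$, in line with the unbounded price of a jump in Theorem~\ref{ThJump}.
\end{example}

\begin{example}
Let $m_0(s)=b(e^{\vartheta s}-1)$ for $s\ge0$, and put $x=e^{\vartheta\rho}$. Then
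$$
\Lambda=\frac{(x+1)(x^2-4x+3+2\log x)}{(x-1)^3}.
$$
This tends to the linear value $4/3$ as $x\to1$, and to $1$ as $x\to\infty$. In the latter limit the optimal weights become exponential and the factor $\Lambda-1-\log\Lambda$ vanishes, in agreement with Theorem~\ref{ThEWMA}.
\end{example}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Apley, D.~W. and Chin, C.-H. (2007). An optimal filter design approach to statistical process control. \emph{J. Qual. Technol.} 39, 93--117.
\item Brodsky, B.~E. and Darkhovsky, B.~S. (1993). \emph{Nonparametric Methods in Change-Point Problems.} Kluwer.
\item Brucks, T., Banerjee, T. and Mishra, R. (2023). Modeling and quickest detection of a rapidly approaching object. arXiv:2303.02324.
\item Chow, Y.~S., Robbins, H. and Siegmund, D. (1971). \emph{Great Expectations: The Theory of Optimal Stopping.} Houghton Mifflin.
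\item Lai, T.~L. (1974). Control charts based on weighted sums. \emph{Ann. Statist.} 2, 134--147.
\item Lai, T.~L. (1995). Sequential changepoint detection in quality control and dynamical systems. \emph{J. Roy. Statist. Soc. B} 57, 613--658.
\item Lai, T.~L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. \emph{IEEE Trans. Inform. Theory} 44, 2917--2929.
\item Liang, Y., Tartakovsky, A.~G. and Veeravalli, V.~V. (2023). Quickest change detection with non-stationary post-change observations. \emph{IEEE Trans. Inform. Theory} 69. arXiv:2110.01581.
\item Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.} 42, 1897--1908.
\item Moustakides, G.~V. (1986). Optimal stopping times for detecting changes in distributions. \emph{Ann. Statist.} 14, 1379--1387.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.
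\item Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.
\item Pollak, M. and Tartakovsky, A.~G. (2009). Optimality properties of the Shiryaev--Roberts procedure. \emph{Statist. Sinica} 19, 1729--1739.
\item Shiryaev, A.~N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 22--46.
\item Srivastava, M.~S. and Wu, Y. (1993). Comparison of EWMA, CUSUM and Shiryayev--Roberts procedures for detecting a shift in the mean. \emph{Ann. Statist.} 21, 645--670.
\item Steland, A. (2005). Optimal sequential kernel detection for dependent processes. \emph{J. Statist. Plann. Inference} 132, 131--147. arXiv:1001.1830.
\item Tajer, A. (2026). Pollak's minimax quickest change detection: non-asymptotic optimality. arXiv:2608.29491.
\item Tartakovsky, A.~G., Pollak, M. and Polunchenko, A.~S. (2012). Third-order asymptotic optimality of the generalized Shiryaev--Roberts changepoint detection procedures. \emph{Theory Probab. Appl.} 56, 457--484.
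\item Woodroofe, M. (1982). \emph{Nonlinear Renewal Theory in Sequential Analysis.} SIAM.
\item Yakir, B., Krieger, A.~M. and Pollak, M. (1999). Detecting a change in regression: first-order optimality. \emph{Ann. Statist.} 27, 1896--1913.
\item Yakir, B. and Pollak, M. (1998). A new representation for a renewal-theoretic constant appearing in asymptotic approximations of large deviations. \emph{Ann. Appl. Probab.} 8, 749--774.
\end{list}

\end{document}
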